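\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cL}{{\mathscr L}}
\newcommand{\cC}{{\mathscr C}}
\newcommand{\cE}{{\mathscr E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\hN}{^{(N)}}
\newcommand{\one}{{\boldsymbol 1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\vb}{\vspace{3mm}}

\title{Self-organized criticality in\\ Markov-modulated many-server systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider a many-server queue with Markov-modulated input, in which the exponential service rate of a job is drawn when its service starts. The arrival rates scale with $N$, the background rates with $N^\alpha$, and there are about $cN$ servers. Let $N\varrho_a$ be the load of the corresponding infinite-server queue, and $N\varrho_b$ the load when all jobs wait. We assume that delayed jobs are served faster, in the likelihood-ratio sense, and that the arrival rates are not all equal if $\alpha<1$. We prove that the stationary system is then critical for \emph{every} $c\in(\varrho_b,\varrho_a)$. The delay probability tends to $(\varrho_a-c)/(\varrho_a-\varrho_b)$, while the mean numbers of waiting jobs and of idle servers are of order $N^{\max\{1,2-\alpha\}/2}$. The normalized number of jobs has no diffusion limit. It oscillates along parabolic arcs, at a frequency of order $N^{\min\{\alpha,1\}/4}$, and its amplitude converges to a radial Ornstein-Uhlenbeck process of dimension $3/2$. The limiting stationary density is explicit and non-Gaussian.
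\end{abstract}

\section{Introduction}

The subject of this paper is a first-come-first-served queue with many servers, driven by a finite Markov chain $J$, the \emph{background process}. Jobs arrive at rate $N\lambda_j$ while $J$ is in state $j$. The transition rates of $J$ carry a factor $N^\alpha$, and the number of servers $c_N$ satisfies $c_N/N\to c$. Service times are exponential, with a rate that is drawn when the service starts and then stays fixed.

\vb

With infinitely many servers this system is well understood. Extending \cite{ABMTT}, Blom, De Turck and Mandjes \cite{BTM} proved functional central limit theorems ({\sc fclt}\,s): the number of jobs has Gaussian fluctuations of order $N^\beta$, where $\beta:=\max\{1,2-\alpha\}/2$.

A main use of such results is to dimension finite systems. One takes the infinite-server mean and adds a multiple of the standard deviation. The aim is to reach the critical regime of Halfin and Whitt \cite{HW}, in which the utilization tends to one, waiting times vanish, and the delay probability has a limit in $(0,1)$. For the M/M/$c$ queue this occurs only if $c_N$ is tuned to within order $\sqrt N$. Diffusion approximations under such tuning are known for phase-type service times \cite{PR}, and for modulated systems in which all service rates follow the current background state \cite{ADPZ,APZ}.

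We show that this picture can fail at leading order when the rates are drawn at the start of service. Our framework contains the following two models.
\begin{itemize}
\item[$\circ$] The first is Model {\sc ii} of \cite{BTM} with finitely many servers: a job receives rate $\mu_j$ if its service starts in background state $j$. A job that does not wait starts at an arrival instant, and a job that waits starts at a departure instant. Arrivals favor the states with large $\lambda_j$, whereas for large $N$ departures do not. Waiting therefore changes the service-time distribution, an effect that is invisible with infinitely many servers. (The effect is also absent if a waiting job keeps a rate drawn at its arrival. We do not consider that variant.)
\item[$\circ$] The second is the unmodulated M/M/$c$ queue with one service rate for delayed jobs and another for non-delayed jobs.
\end{itemize}

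Let $N\varrho_a$ be the load if no job waits, which is the infinite-server mean, and let $N\varrho_b$ be the load if all jobs wait. For large $N$ the queue is stable if $c>\varrho_b$ and unstable if $c<\varrho_b$, whatever the value of $\varrho_a$.

Our main results concern the stationary system under Assumption (A) of Section 2. It requires that delayed jobs are served faster in the likelihood-ratio order, and that the $\lambda_j$ are not all equal if $\alpha<1$. In Model {\sc ii} it says that busier background states have longer service times. Under (A) we have $\varrho_b<\varrho_a$, and we prove the following for \emph{every} $c\in(\varrho_b,\varrho_a)$.
\begin{itemize}
\item[$\circ$] The system is critical without any tuning. The delay probability tends to $p:=(\varrho_a-c)/(\varrho_a-\varrho_b)$, and the mean numbers of waiting jobs and of idle servers are both of order $N^\beta$. The critical range of $c_N$ thus has width of order $N$, and it lies \emph{below} the infinite-server mean.
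\item[$\circ$] The number of jobs, centered at $c_N$ and divided by $N^\beta$, obeys no {\sc fclt}. It oscillates along parabolic arcs at a frequency of order $\omega:=N^{\min\{\alpha,1\}/4}$.
\item[$\circ$] The amplitude of the oscillation converges to a radial Ornstein-Uhlenbeck process. Its dimension is $3/2$, regardless of the model parameters. This determines the limiting stationary distribution, which is not Gaussian.
\end{itemize}
The mechanism is as follows. Let $z$ be the normalized number of jobs and $v$ the normalized excess of the departure rate over the mean arrival rate. While there is a queue, faster jobs enter service and $v$ rises. Otherwise $v$ falls. To leading order, for constants $k,\sigma>0$,
\begin{equation}\label{heur}
\dd z=-\omega v\,\dd t+\sigma\,\dd B,\qquad \dd v=\omega k\,(1_{\{z>0\}}-p)\,\dd t .
\end{equation}
This is a fast oscillator in a V-shaped potential. Noise feeds energy into it through the local time of $z$ at $0$, and lower-order terms dissipate that energy.

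\vb

The closest earlier work is on the second model. Selen et al.\ \cite{SAKL} study the opposite case, where delayed jobs are slower. They observe bistability, and reach a critical regime by tuning both the load and the difference of the two rates to order $N^{-1/2}$. They also record the relation between load and delay probability that suggests our value of $p$. D'Auria et al.\ \cite{DABK} compute the waiting-time distribution for a fixed number of servers. Fluid models with discontinuous service speeds appear in \cite{CYE}, and control-induced oscillations on the fluid scale in \cite{PW}. To our knowledge the regime described above is new, also without modulation.

Several tools come from elsewhere. Rapid switching is known for deterministic relay systems \cite{JRA}, and noisy first-order sliding motion is studied in \cite{SK}. We use perturbed test functions \cite{EK} and the idea of averaging over the orbits of a Hamiltonian \cite{FW}. Our energy estimate is a stochastic version of the multiplier method of Zames and Falb \cite{ZF}. The main work is to control the local time at the kink of the potential, in stationarity and uniformly in $N$.

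Section 2 defines the model, and Section 3 treats stability and the drift. Section 4 derives the delay probability and moment bounds. Sections 5 and 6 treat the oscillation and its amplitude, and lead to the main result, Theorem~\ref{main}. Section 7 gives examples. Three computations are placed in appendices.

\section{Notation, preliminaries}

Let $Q=(q_{jj'})$ be an irreducible transition rate matrix on $\{1,\ldots,d\}$, with invariant distribution $\pi$ and deviation matrix $D:=\int_0^\infty(e^{Qt}-\one\pi\T)\dd t$. Then $QD=\one\pi\T-I$. The background process $J$ has rate matrix $N^\alpha Q$, with $\alpha>0$. In state $j$ jobs arrive at rate $N\lambda_j\ge0$, and $\lambda_\infty:=\pi\T\lambda>0$. There are $c_N$ servers, with $c_N/N\to c>0$, and the waiting room is unlimited. No server idles while a job waits.

There are $n$ job types, with exponential service rates $0<\mu_1<\cdots<\mu_n$. A job whose service starts in background state $j$ draws its type from a probability vector $a(j)$ if it has not waited, and from a probability vector $b(j)$ if it has. Put
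\[
a:=\sum_{j}\frac{\pi_j\lambda_j}{\lambda_\infty}a(j),\qquad b:=\sum_j\pi_jb(j),\qquad m_a:=\sum_i\frac{a_i}{\mu_i},\qquad m_b:=\sum_i\frac{b_i}{\mu_i},
\]
and $\varrho_a:=\lambda_\infty m_a$, $\varrho_b:=\lambda_\infty m_b$. Types with $a_i=b_i=0$ never occur and are discarded. Also let
\[
\sigma^2:=2\lambda_\infty1_{\{\alpha\ge1\}}+2\,\pi\T{\rm diag}\{\lambda\}D\lambda\,1_{\{\alpha\le1\}} .
\]

\noindent{\bf Assumption (A).} \emph{We have $a\ne b$, and $a_i/b_i\in[0,\infty]$ is non-increasing in $i$. Moreover $\sigma>0$; that is, $\alpha\ge1$ or the $\lambda_j$ are not all equal.}

\vb

In Model {\sc ii} with distinct service rates, $n=d$ and $a(j)=b(j)$ is the $j$-th unit vector. Then (A) means $\lambda_1\ge\cdots\ge\lambda_d$ with $\lambda_1>\lambda_d$. The M/M/$c$ queue with faster delayed jobs has $d=1$, $\alpha=1$, $a=(1,0)\T$ and $b=(0,1)\T$, and it satisfies (A).

Let $M\hN$ be the number of jobs present, $Y:=M\hN-c_N$, and $X_i$ the number of type-$i$ jobs in service. Then $(J,X,Y)$ is a Markov chain, and $\one\T X=c_N-Y^-$. Here $y^\pm:=\max\{\pm y,0\}$. The scaling parameters and the normalized processes are
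\[
\ep:=N^{\beta-1},\qquad \omega:=\ep^{-1/2},\qquad \tilde M\hN:=N^{-\beta}Y,\qquad V\hN:=\omega\,(\mu\T X/N-\lambda_\infty).
\]
Note that $\ep^2=\max\{N^{-1},N^{-\alpha}\}$.

\vb

We write $\cL$ for the generator of the chain. For a function $\Phi$ of the state, $\Delta\Phi$ is its increment in a transition. We let $\Gamma_m(\Phi)$ be the sum, over all transitions from the current state, of the rate times $|\Delta\Phi|^m$. The martingale $\Phi(t)-\Phi(0)-\int_0^t\cL\Phi\,\dd s$ has predictable variation $\int_0^t\Gamma_2(\Phi)\,\dd s$.

Throughout, $N$ is large and expectations are stationary. Constants $C$ and the symbols $O(\cdot)$ and $o(1)$ are uniform in the state, and $C$ does not depend on $N$. By $o_1(1)$ we denote a function of the state whose absolute value has expectation tending to $0$.

The background process is averaged out as follows. For a function $\phi$ on $\{1,\ldots,d\}$ that is bounded uniformly in $N$, define the corrector $\cC_\phi\Phi:=N^{-\alpha}(D\phi)(J)\,\Phi$. Since $QD\phi=(\pi\T\phi)\one-\phi$ and $N^{-\alpha}\le\ep^2$,
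\begin{equation}\label{avg}
\phi(J)\,\Phi+\cL\,\cC_\phi\Phi=(\pi\T\phi)\,\Phi+O\big(\ep^2\,\Gamma_1(\Phi)\big).
\end{equation}

\section{Stability and drift}

\subsection{Stability}

A workload computation, given in Appendix A, yields the following result. It does not need (A).

\begin{prop}\label{stab}
Let $N$ be large. If $c<\varrho_b$, the chain is transient. If $c>\varrho_b$, it has a unique stationary distribution, under which $Y$ has a finite exponential moment. In that case there is a constant $L_0$ with
\begin{equation}\label{tail}
\E\,(|Y|/N-L_0)^+=O(\ep^2).
\end{equation}
\end{prop}

From now on we assume (A) and $c>\varrho_b$, and take the chain stationary on the whole time axis. The transition rates are bounded for fixed $N$, so $\E\,\cL\Phi=0$ for every $\Phi$ of polynomial growth.

\subsection{The linear part of the drift}

Define
\[
w:=\lambda_\infty(b-a),\qquad k:=\mu\T w,\qquad \mu_b:=\mu\T b,\qquad G:=b\mu\T-{\rm diag}\{\mu\}.
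\]
The matrix $G\T$ generates the type process of a server that is always busy and draws its types from $b$. That process has a single closed class, on which it is reversible with invariant law $\bar b_i:=b_i/(\mu_im_b)$. Hence $G\bar b=0$, and $G$ is stable on $S_0:=\{\xi:\one\T\xi=0\}$, meaning that its eigenvalues there have negative real parts. By the spectral theorem,
\begin{equation}\label{ren}
\varphi(t):=\mu\T e^{Gt}b=m_b\sum_i\bar b_i\,\mu_i\,(e^{G\T t}\mu)_i\quad\mbox{is non-increasing, from $\mu_b$ to $1/m_b$.}
\end{equation}
For ${\rm Re}\,s\ge0$ let $T(s):=\mu\T(s-G)^{-1}w$, with the inverse taken on $S_0$. The ordering in (A) enters only through the next result, which is proved in Appendix B.

\begin{prop}\label{freq}
There is $\delta>0$ such that ${\rm Re}\,T({\rm i}\theta)\ge\delta/(1+\theta^2)$ for all real $\theta$. Moreover $T$ has no zeros with ${\rm Re}\,s\ge0$, and
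\[
\varrho_a>\varrho_b,\qquad k>0,\qquad \kappa_0:=-\mu\T Gw/k>0 .
\]
\end{prop}

\subsection{Position and velocity}

We now construct coordinates in which (\ref{heur}) becomes precise. Put
\[
p_N:=\frac{(\varrho_a-c_N/N)^+}{\varrho_a-\varrho_b}\ \to\ p:=\frac{(\varrho_a-c)^+}{\varrho_a-\varrho_b}\in[0,1),\qquad \gamma_N:=(c_N/N-\varrho_a)^+,
\]
\[
y:=\frac YN,\qquad x_i:=\frac{X_i}N-\frac{\lambda_\infty}{\mu_i}\big((1-p_N)a_i+p_Nb_i\big).
\]
Then $x=O(1)$ and $\one\T x=\gamma_N-y^-$. The departure rate is $N(\lambda_\infty+\mu\T x)$.

\vb

$\rhd$\ The position is $z:=\ep^{-1}\big(y+N^{-\alpha}(D\lambda)_J\big)=\tilde M\hN+O(\ep)$. It satisfies exactly
\begin{equation}\label{zex}
\cL z=-\omega^2\mu\T x,\qquad \Gamma_2(z)=\nu(J)+\frac{\mu\T x}{N\ep^2},
\end{equation}
where
\[
\nu(j):=\frac{\lambda_j+\lambda_\infty}{N\ep^2}+\frac1{N^\alpha\ep^2}\sum_{j'}q_{jj'}\big((D\lambda)_{j'}-(D\lambda)_j\big)^2,\qquad \sigma_N^2:=\pi\T\nu\to\sigma^2 .
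\]
As $\mu\T x\ge-\lambda_\infty$, we have $\Gamma_2(z)\ge\nu(J)-\sigma_N^2/2$.

\vb

$\rhd$\ We smooth the kink at $z=0$. For $r\ge\ep$ let $\chi_r(z):=1/(1+e^{-z/r})$ and
\[
U_r(z):=r\log(1+e^{z/r})-p_Nz,\qquad u_r:=U_r'=\chi_r-p_N,\qquad \ell_r:=U_r''=\chi_r(1-\chi_r)/r .
\]
Thus $\ell_r$ is an approximate delta function. The following elementary bounds are used freely:
\[
0\le U_r-(1-p_N)z^+-p_Nz^-\le r,\qquad \tfrac14e^{-|z|/r}\le r\ell_r\le e^{-|z|/r},\qquad |z|\ell_r\le1,
\]
\[
|\chi_r-1_{\{z>0\}}|\le2r\ell_r,\qquad \ell_r^{(m)}=O(r^{-m}\ell_r),\qquad r\ell_r+|u_r-u_{r'}|=O(r'\ell_{r'})\ \mbox{ for }r\le r'.
\]
Since $\Delta z=O(\ep)$, the function $\ell_r$ changes by a factor $1+O(\ep/r)$ within a jump. By Taylor's formula,
\begin{equation}\label{LU}
\cL U_r=u_r\,\cL z+\tfrac12\Gamma_2(z)\,\ell_r\,\big(1+O(\ep/r)\big).
\end{equation}
We need three widths,
\[
r_0:=K\ep,\qquad r_1:=\omega^{-11/10},\qquad r_2:=\omega^{-9/10},
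\]
and write $u_0,\ell_1,\ldots$ for $u_{r_0},\ell_{r_1},\ldots$. The constant $K\ge1$ is fixed in Section 4.1. The first width is comparable to a jump of $z$. The other two lie on either side of $1/\omega$, the distance at which drift and noise in (\ref{heur}) balance.

\vb

$\rhd$\ For the velocity, let $\phi_-(j):=\lambda_j(a(j)-b)$ and $\phi_+(j):=b(j)-b$. These take values in $S_0$ and have $\pi$-means $-w$ and $0$. Inspecting arrivals and departures gives
\[
\cL(x+by^-)=Gx+(1-p_N)w+\phi_-(J)1_{\{Y<0\}}+\phi_+(J)(\lambda_\infty+\mu\T x)1_{\{Y>0\}} .
\]
The two indicators equal $1-\chi_0$ and $\chi_0$, up to $O(\ep\ell_0)$. We therefore define
\[
\eta:=x+by^-+\cC_{\phi_-}(1-\chi_0)+\cC_{\phi_+}\big((\lambda_\infty+\mu\T x)\chi_0\big),\qquad v:=\omega\,\mu\T\eta .
\]
Then $\one\T\eta=\gamma_N$, and (\ref{avg}) gives
\begin{equation}\label{Leta}
\cL\eta=Gx+wu_0+O(\ep\ell_0+\ep^2),\qquad x=\eta-\ep bz^-+O(\ep^2).
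\end{equation}
In particular $\mu\T x=v/\omega-\ep\mu_bz^-+O(\ep^2)$, and
\begin{equation}\label{Lzv}
\cL z=-\omega v+\mu_bz^-+O(\ep),\qquad \cL v=\omega\big(ku_0+\mu\T Gx+O(\ep\ell_0+\ep^2)\big).
\end{equation}
Finally, $\eta$, $v/\omega$, $\ep z^-$ and $\ep\ell_0$ are bounded, and
\begin{equation}\label{jumps}
|\Delta\eta|+\ep|\Delta z|=O(\ep^2),\qquad \Gamma_1(\eta)+\ep\,\Gamma_1(z)=O(1).
\end{equation}
Hence $\Gamma_2(z)=O(1)$, $\Gamma_3(z)=O(\ep)$, $\Gamma_1(v)=O(\omega)$ and $\Gamma_2(v)=O(\ep)$.

\section{Delay probability and moment bounds}

We first bound the local time at $z=0$ in terms of $\E|x|$. An energy balance then bounds $\E|x|^2$ in terms of the local time, and the two estimates close.

\subsection{Local time}

Our goal here is the bound
\begin{equation}\label{loc}
\E\,\ell_0+\E\,(1+|v|)\ell_1\le C\,(1+\omega\,\E|x|).
\end{equation}

$\rhd$\ Consider first crossings at high speed. Let $\mathscr H$ be the class of smooth functions on $\R$ that vanish near $0$ and whose derivative has compact support. In Appendix C we construct, for each $h\in\mathscr H$, functions $\Psi$ of the state with $\sup|\Psi|\to0$ and
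\begin{equation}\label{cell}
v\,h(v)\,\ell_1=k\,h'(v)\,u_1^2-\cL\Psi+O(|x|)+o_1(1).
\end{equation}
Choose $h$ odd and non-decreasing with $h(1)=1$, and take expectations. This gives
\begin{equation}\label{fastcross}
\E\,|v|\,\ell_1\,1_{\{|v|\ge1\}}=O(1).
\end{equation}

$\rhd$\ For low speeds we use the \emph{energy}
\[
H:=\frac{v^2}{2k}+U_1(z).
\]
Compute $\cL H$ from (\ref{zex}), (\ref{LU}) and (\ref{Lzv}). The leading terms $\omega vu_0$ and $-\omega vu_1$ cancel up to $O(\omega r_1|v|\ell_1)$, and $\omega r_1\to0$. We also have $\ep\ell_0=O(r_1\ell_1)$ and $u_1z^-=-p_Nz^-+O(r_1)$. Therefore
\begin{equation}\label{LH}
\cL H=\frac{\omega v}k\,\mu\T Gx-p_N\mu_bz^-+\tfrac12\nu(J)\,\ell_1+o(1)\big(1+(1+|v|)\ell_1\big).
\end{equation}
Moreover
\begin{equation}\label{DH}
\Delta H=\big(u_1+O(\ep/r_1)\big)\Delta z+O\big((1+|v|)|\Delta v|\big),
\end{equation}
so that $\Delta H=O(\ep)$, $\Gamma_1(H)=O(1/\ep)$ and $\Gamma_2(H)=O(1)$.

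Take a smooth $f$ such that $f'$ has compact support, $0\le f'\le1$, and $f'=1$ on $[0,2+1/k]$. Then
\[
0=\E\,\cL f(H)=\E f'(H)\cL H+O(1).
\]
Both $v$ and $p_Nz^-$ are bounded where $f'(H)\ne0$. So (\ref{LH}) yields
\[
\E\,\nu(J)f'(H)\ell_1\le C(1+\omega\,\E|x|)+o(1)\,\E\,\ell_1 .
\]
By (\ref{avg}) we may replace $\nu(J)$ by $\sigma_N^2$, because $\ep^2\Gamma_1(f'(H)\ell_1)=O(\ep/r_1)\ell_1$. If $f'(H)<1$, then $|v|\ge1$ or $|z|\ge1$. The first case is covered by (\ref{fastcross}), and in the second $\ell_1\le1$. As $\sigma>0$, this proves the bound on $\E(1+|v|)\ell_1$ in (\ref{loc}).

\vb

$\rhd$\ It remains to pass from $r_1$ to $r_0$. By (\ref{avg}) and the lower bound on $\Gamma_2(z)$,
\[
\E\,\Gamma_2(z)\ell_0\ge\big(\sigma_N^2/2-O(1/K)\big)\,\E\,\ell_0 .
\]
The implied constants here and in (\ref{LU}) involve only $z$, so they do not depend on $K$. Fix $K$ so large that the bracket is at least $\sigma^2/4$, and that the last factor in (\ref{LU}) is at least $1/2$ for $r=r_0$. From $\E\,\cL U_0=\E\,\cL U_1=0$ we then get
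\[
\frac{\sigma^2}{16}\,\E\,\ell_0\le-\E\,u_0\cL z\le C\,\E\,\ell_1+\E\,|u_1-u_0||\cL z|\le C\big(1+\E(1+|v|)\ell_1\big).
\]
This completes the proof of (\ref{loc}).

\subsection{Energy balance}

By (\ref{Leta}), the $S_0$-valued process $\eta-\gamma_N\bar b$ solves a stable linear equation. Variation of constants gives $\eta=\gamma_N\bar b+\eta^{(1)}+\eta^{(2)}+\eta^{(3)}$, where
\[
\eta^{(1)}(t):=\int_0^\infty e^{Gs}w\,u_0(z(t-s))\,\dd s,\qquad \eta^{(2)}(t):=-\ep\int_0^\infty e^{Gs}Gb\;z^-(t-s)\,\dd s .
\]
The remainder $\eta^{(3)}$ is the response to the bounded error $O(\ep\ell_0+\ep^2)$ and to the martingale part of $\eta$. Since $\Gamma_2(\eta)=O(\ep^2)$,
\[
\E|\eta^{(3)}|+\E|\eta^{(3)}|^2\le C\ep\,(1+\E\,\ell_0).
\]
We evaluate $\E\,u_0\mu\T x$ in two ways. By (\ref{zex}) and (\ref{LU}) it equals $-\ep\,\E\,u_0\cL z=O(\ep\,\E\,\ell_0)$. Alternatively, insert the decomposition of $\eta$ into $x=\eta-\ep bz^-+O(\ep^2)$ and consider the terms in turn.
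\begin{itemize}
\item[$\circ$] The term $\gamma_N\bar b$ contributes a non-negative amount, because $\gamma_N>0$ forces $p_N=0$ and hence $u_0\ge0$.
\item[$\circ$] Let $\mathfrak s$ be the spectral measure defined by $\E\,u_0(z(0))\,u_0(z(t))=\int e^{{\rm i}\theta t}\mathfrak s(\dd\theta)$. By Proposition \ref{freq},
\[
\E\,u_0\,\mu\T\eta^{(1)}=\int{\rm Re}\,T({\rm i}\theta)\,\mathfrak s(\dd\theta)\ge\frac1C\int|({\rm i}\theta-G)^{-1}w|^2\,\mathfrak s(\dd\theta)=\frac1C\,\E|\eta^{(1)}|^2 .
\]
\item[$\circ$] By (\ref{ren}), $\mu\T\eta^{(2)}$ is non-negative and has mean $(\mu_b-1/m_b)\,\ep\,\E z^-$. Since $u_0\ge-p_N$ and $u_0z^-=-p_Nz^-+O(\ep)$,
\[
\E\,u_0\big(\mu\T\eta^{(2)}-\ep\mu_bz^-\big)\ge\frac{p_N}{m_b}\,\ep\,\E z^--O(\ep^2).
\]
\end{itemize}
Combining these with (\ref{loc}), we arrive at
\begin{equation}\label{bal}
\E|\eta^{(1)}|^2+\ep\,p_N\,\E z^-\le C\ep\,(1+\E\,\ell_0)\le C\ep\,(1+\omega\,\E|x|).
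\end{equation}
The right-hand side is $O(1/\omega)$. As $\E\,\eta^{(1)}=-G^{-1}w\;\E u_0$ and $w\ne0$, it follows that $\E u_0\to0$. The delay probability $P\hN_{\rm w}$ is the long-run fraction of jobs that wait. By (\ref{avg}) and (\ref{loc}),
\[
P\hN_{\rm w}=\frac{\E\,\lambda_J1_{\{Y\ge0\}}}{\lambda_\infty}=\E\chi_0+O(\ep\,\E\,\ell_0)\to p .
\]

\subsection{The critical interval}

From here on let $\varrho_b<c<\varrho_a$, so that $p\in(0,1)$ and $\gamma_N=0$.

\vb

$\rhd$\ Since $\ep z^-$ and $\eta^{(2)}$ are bounded, their second moments are at most $C\ep\,\E z^-$. So (\ref{bal}) implies
\[
\omega^2\,\E|x|^2+\E v^2\le C(1+\omega\,\E|x|).
\]
By the Cauchy-Schwarz inequality $\omega\,\E|x|$ is bounded. Hence, by (\ref{loc}) and (\ref{bal}),
\begin{equation}\label{mom}
\omega^2\,\E|x|^2+\E v^2+\E z^-+\E\,\ell_0+\E(1+|v|)\ell_1=O(1).
\end{equation}

$\rhd$\ To bound the queue, note that $zu_0=(1-p_N)z^++p_Nz^-+O(\ep)$. The identity $\E\,\cL(zv)=0$, together with (\ref{Lzv}) and (\ref{mom}), therefore gives $\E|z|\le C+C\,\E|z||x|$. With $L_1:=L_0+1$, we obtain from (\ref{tail}) that
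\[
\E|z||x|\le\omega^2\,\E\big(\min\{\ep|z|,L_1\}\,|x|\big)+O(\ep)\le\omega^2\sqrt{L_1\ep\,\E|z|\;\E|x|^2}+O(\ep)\le C\sqrt{\E|z|}+O(\ep).
\]
Consequently, using also (\ref{LH}) and (\ref{mom}),
\begin{equation}\label{mom2}
\E|z|+\E H+\E|\cL H|=O(1).
\end{equation}

$\rhd$\ Finally we show that $x$ is nearly parallel to $w$. The projection $P:=I-w\mu\T/k$ maps $S_0$ onto $S_1:=\{\xi\in S_0:\mu\T\xi=0\}$.

The map $PG$ is stable on $S_1$. Indeed, suppose that $PG\xi=s\xi$, with ${\rm Re}\,s\ge0$ and $\xi\ne0$ in the complexification of $S_1$. Then $(s-G)\xi$ is a non-zero multiple of $w$. So $\mu\T\xi=0$ gives $T(s)=0$, contradicting Proposition~\ref{freq}.

Put $\zeta:=P\eta+\ep z\,PGw/k\in S_1$. By (\ref{zex}), (\ref{Leta}) and (\ref{jumps}),
\[
\cL\zeta=PGPx+O(\ep\ell_0+\ep^2)=PG\zeta+O\big(\ep(1+|z|+\ell_0)\big),\qquad \Gamma_2(\zeta)=O(\ep^2).
\]
Variation of constants gives $\E|\zeta|=O(\ep)$. Thus $\E|x-wv/(k\omega)|=O(\ep)$, and so
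\begin{equation}\label{ssc}
\omega\,\mu\T Gx=-\kappa_0v+o_1(1).
\end{equation}
In particular, we have proved the following.

\begin{theorem}\label{delay}
Assume {\rm (A)} and $c>\varrho_b$. As $N\to\infty$, the stationary delay probability converges to
\[
p=\frac{(\varrho_a-c)^+}{\varrho_a-\varrho_b}.
\]
If moreover $c<\varrho_a$, then $\E|M\hN-c_N|=O(N^\beta)$.
\end{theorem}

\section{Functional limit theorem for the oscillation}

In this section we observe the system on the time scale $1/\omega$. By (\ref{Lzv}), (\ref{mom}) and Doob's inequality,
\[
z(t/\omega)=z(0)-\int_0^tv(s/\omega)\,\dd s,\qquad v(t/\omega)=v(0)+k\int_0^tu_0(z(s/\omega))\,\dd s,
\]
up to errors that vanish in probability, uniformly on bounded intervals. The initial values are tight and $u_0$ is bounded. So $(z,v)(\cdot/\omega)$ is tight.

Any limit $(\bar z,\bar v)$ is continuous and stationary. It satisfies $\bar z'=-\bar v$, and $\bar v'=k(1_{\{\bar z>0\}}-p)$ wherever $\bar z\ne0$. By (\ref{mom2}) and $\Gamma_2(H)=O(1)$ we have $H(t/\omega)-H(0)\to0$ in probability. The function
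\[
\cE(z,v):=\frac{v^2}{2k}+(1-p)z^++p\,z^-
\]
therefore takes a constant, random value $A_0$ along the limit path.

If $A_0=0$, the path rests at the origin. If $A_0>0$, it crosses $\bar z=0$ only at the non-zero speed $\sqrt{2kA_0}$, so it follows the closed orbit $\{\cE=A_0\}$. Solving the equations on both sides of $0$ gives the period $\tau(A_0)$ and the $1$-periodic profile $\Theta$, where
\[
\tau(A_0):=\frac{\sqrt{8A_0/k}}{p(1-p)},\qquad
\Theta(s):=\begin{cases}\dfrac{4s(p-s)}{p^2(1-p)},&0\le s\le p,\\[3mm]-\dfrac{4(s-p)(1-s)}{p(1-p)^2},&p\le s\le1.\end{cases}
\]
The extreme values of $\Theta$ are $1/(1-p)$ and $-1/p$. By stationarity, the phase is uniformly distributed given $A_0$.

An orbit spends a fraction $p$ of its time in $\{z>0\}$. On either side the velocity runs through $[-\sqrt{2kA_0},\sqrt{2kA_0}]$ at a constant rate. Writing $\langle\cdot\rangle$ for the time average over the orbit, we find, for odd smooth $h$,
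\begin{equation}\label{orb}
\langle v^2/k\rangle=\tfrac23A_0,\qquad \langle p\,z^-\rangle=\tfrac23(1-p)A_0,\qquad \langle h'(v)\rangle=\frac{h(\sqrt{2kA_0})}{\sqrt{2kA_0}} .
\end{equation}
We record the conclusion. The law of $A_0$ is identified in the next section.

\begin{prop}\label{fast}
Assume {\rm (A)} and $\varrho_b<c<\varrho_a$. Every subsequence has a further subsequence along which $(z,v)(\cdot/\omega)$ converges weakly to a process $(\bar z,-\bar z')$ of the form
\[
\bar z(t)=A_0\,\Theta\big(\Xi+t/\tau(A_0)\big).
\]
Here $A_0\ge0$ is random, $\Xi$ is uniform on $[0,1]$ and independent of $A_0$, and $\bar z\equiv0$ if $A_0=0$.
\end{prop}

\section{Functional limit theorem for the amplitude}

We return to the original time scale, and work along a subsequence as in Proposition \ref{fast}. Define
\[
\varsigma^2:=\sigma^2p(1-p),\qquad \kappa:=\kappa_0+(1-p)\mu_b=\frac{\sum_i\mu_i^2(b_i-a_i)}{\sum_i\mu_i(b_i-a_i)}-p\,\mu_b>0 .
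\]
Write $\Phi\approx\Phi'$ if $\int_0^t(\Phi-\Phi')\,\dd s\to0$ in probability, uniformly for $t$ in bounded intervals. Clearly $o_1(1)\approx0$. We use two further rules.
\begin{itemize}
\item[(R1)] If $\sup|\Psi|\to0$ and $\E|\cL\Psi|=O(1)$, then $\cL\Psi\approx0$. Indeed $\E\,\Gamma_2(\Psi)=-2\,\E\,\Psi\cL\Psi\to0$, so the martingale part of $\Psi$ vanishes as well.
\item[(R2)] If $\Phi:\R^2\to\R$ is bounded and continuous, with average $0$ over every orbit, then $\Phi(z,v)\approx0$. To see this, cut time into blocks of length $L/\omega$. By stationarity,
\[
\E\sup_{t\le t_0}\Big|\int_0^t\Phi(z(s),v(s))\,\dd s\Big|\le t_0\,\E\,\Big|\frac1L\int_0^L\Phi\big(z(s/\omega),v(s/\omega)\big)\dd s\Big|+O(L/\omega).
\]
Let $N\to\infty$, using Proposition \ref{fast}, and then let $L\to\infty$.
\end{itemize}

Let $f$ be smooth with compact support, and put $F(s):=f(s^2)$. Then $F'(s)=s\,g(s)$, where $g(s):=2f'(s^2)$. Taylor's formula gives
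\[
\cL F(H)=F'(H)\cL H+\tfrac12F''(H)\Gamma_2(H)+O(\ep).
\]
By (\ref{zex}), (\ref{DH}) and (\ref{mom}) we have $\Gamma_2(H)=\nu(J)u_1^2+o_1(1)$. Inserting (\ref{LH}) and (\ref{ssc}), we obtain
\begin{equation}\label{LF}
\cL F(H)=\tfrac12\nu(J)\,u_1^2F''(H)-\Big(\frac{\kappa_0v^2}k+p\mu_bz^-\Big)F'(H)+\tfrac12\nu(J)\,\ell_1F'(H)+o_1(1).
\end{equation}
For $\Phi=u_1^2F''(H)$ and for $\Phi=\ell_1F'(H)$ we have $\cC_\nu\Phi=O(\ep^2/r_1)$ and $\ep^2\Gamma_1(\Phi)=O(\ep+\ep\ell_1/r_1)=o_1(1)$. By (\ref{avg}) and (R1), $\nu(J)$ may thus be replaced by $\sigma^2$ in the sense of $\approx$. We treat the three terms of (\ref{LF}) in turn.
\begin{itemize}
\item[$\circ$] For the first term we use the identity
\begin{equation}\label{usq}
u_1^2=p_N(1-p_N)+(1-2p_N)u_1-r_1\ell_1 .
\end{equation}
The function $\Psi:=\omega^{-1}vF''(H)$ is $O(1/\omega)$. By (\ref{Lzv}), (\ref{mom}) and (\ref{mom2}) it satisfies $\cL\Psi=ku_1F''(H)+o_1(1)$. So (R1) gives $u_1F''(H)\approx0$, and the first term is $\approx\frac12\varsigma^2F''(H)$.

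This also shows that the limit does not stick at the origin. Choose $F$ with $F''(0)=1$, apply (\ref{LF}) to $\theta^2F(\cdot/\theta)$, and take expectations. The first term is bounded, so its mean tends to $\frac12\varsigma^2\,\E F''(A_0/\theta)$. By (\ref{mom}) the other two terms have means of size at most $C\theta$. Letting $\theta\downarrow0$ yields
\begin{equation}\label{noatom}
\PP(A_0=0)=0 .
\end{equation}

\item[$\circ$] The functions $H$ and $\cE$ are uniformly close on compact sets. By (R2) and (\ref{orb}), the second term is $\approx-\frac23\kappa HF'(H)$.

\item[$\circ$] The third term is the local time. We have $U_1\ell_1\le(|z|+r_1)\ell_1\le2\sqrt{r_1}\,\ell_1+o(1)$, which is $o_1(1)$. Hence
\[
\ell_1F'(H)=\frac1{2k}\,v\,h(v)\,\ell_1+o_1(1),\qquad h(v):=v\,g\Big(\frac{v^2}{2k}\Big).
\]
Choose $h_\theta\in\mathscr H$ equal to $h$ outside $[-\theta,\theta]$, with $|h_\theta'|\le C$ uniformly in $\theta$. By (\ref{cell}), (\ref{mom}) and (R1),
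\[
v\,h_\theta(v)\,\ell_1\approx k\,h_\theta'(v)\,u_1^2 .
\]
Replacing $h_\theta$ by $h$ costs at most $C\theta^2\,\E\,\ell_1+C\,\PP(|v|\le\theta)$ in mean. By (\ref{noatom}) and Proposition \ref{fast}, this vanishes as $N\to\infty$ and then $\theta\downarrow0$.

Next, (R1) with $\Psi=h(v)/\omega$ gives $u_1h'(v)\approx0$. Using (\ref{usq}), and then (R2) and (\ref{orb}), we find
\[
\ell_1F'(H)\approx\tfrac12p(1-p)\,h'(v)\approx\tfrac12p(1-p)\,g(H).
\]
So the third term is $\approx\frac14\varsigma^2g(H)$.
\end{itemize}

Adding the three contributions, we obtain $\cL f(H^2)\approx({\mathscr A}f)(H^2)$, where
\[
({\mathscr A}f)(s):=2\varsigma^2s\,f''(s)+\big(\tfrac32\varsigma^2-\tfrac43\kappa s\big)f'(s).
\]
Up to an error that vanishes locally uniformly, the process $f(H^2(t))-f(H^2(0))-\int_0^t({\mathscr A}f)(H^2)\,\dd s$ is therefore a martingale. This martingale has jumps $O(\ep)$, and its predictable variation has a bounded density. So $f(H^2(\cdot))$ is tight, with continuous limits. By (\ref{mom2}) and Doob's inequality, $\E\sup_{t\le t_0}H(t)=O(1)$. Hence $H^2(\cdot)$ is also tight, with continuous limits.

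The martingales are bounded in $L^2$, so every limit $R$ is a stationary solution of the martingale problem for $\mathscr A$. Equivalently,
\begin{equation}\label{CIR}
\dd R(t)=\big(\tfrac32\varsigma^2-\tfrac43\kappa R(t)\big)\dd t+2\varsigma\sqrt{R(t)}\,\dd B(t)
\end{equation}
for a standard Brownian motion $B$. Solutions of this square-root equation are unique by the Yamada-Watanabe theorem \cite[Ch.\ IX, \S3]{RY}. Its only invariant law is the gamma distribution with shape $3/4$ and rate $2\kappa/(3\varsigma^2)$. So neither the law of $R$ nor that of $A_0$ depends on the subsequence, and the whole sequence converges. The process $A:=\sqrt R$ is a radial Ornstein-Uhlenbeck process of dimension $3/2$.

\vb

It remains to translate this into statements on the queue. Since $\sup_{t\le t_0}H(t)$ is tight, $(\tilde M\hN,V\hN)-(z,v)$ and $\cE(\tilde M\hN,V\hN)-H$ vanish in probability, locally uniformly.

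We always have $-H/p_N\le z\le H/(1-p_N)$. Conversely, fix a time $t'$ and a tolerance. By Proposition \ref{fast}, for $L$ large and with probability close to one, $z$ comes within that tolerance of both $H(t')/(1-p)$ and $-H(t')/p$ during $[t',t'+L/\omega]$. Apply this on a fine finite grid in an interval $[s,t]$. As the limit of $H$ is continuous, this identifies the extremes of $z$ over $[s,t]$.

Finally, $A(0)$ has a density proportional to $s^{1/2}\exp(-2\kappa s^2/(3\varsigma^2))$. Lebesgue measure in the $(z,v)$-plane equals $\dd\cE$ times the time along the orbit, and $\tau(s)$ is proportional to $s^{1/2}$. This gives the joint density below. The lower bounds in part (v) follow from Fatou's lemma, the upper bounds from Theorem \ref{delay}, and the waiting time from Little's law. We have proved our main result.

\begin{theorem}\label{main}
Assume {\rm (A)} and $\varrho_b<c<\varrho_a$, and let the system be stationary. Let $A=\sqrt R$, with $R$ the stationary solution of \eqref{CIR}. As $N\to\infty$, the following hold.
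\begin{itemize}
\item[\rm (i)] The process $\cE(\tilde M\hN(\cdot),V\hN(\cdot))$ converges weakly to $A(\cdot)$.
\item[\rm (ii)] The process $\tilde M\hN(\cdot/\omega)$ converges weakly to $A(0)\,\Theta\big(\Xi+\cdot/\tau(A(0))\big)$, with $\Xi$ uniform on $[0,1]$ and independent of $A(0)$.
\item[\rm (iii)] Jointly with {\rm (i)}, for any finite collection of intervals $[s,t]$ with $s<t$,
\[
\Big(\inf_{[s,t]}\tilde M\hN,\ \sup_{[s,t]}\tilde M\hN\Big)\ \to\ \Big(-\frac1p\max_{[s,t]}A,\ \frac1{1-p}\max_{[s,t]}A\Big)
\]
in distribution. In particular $\tilde M\hN(\cdot)$ is not tight in the Skorokhod $J_1$ topology.
\item[\rm (iv)] The pair $(\tilde M\hN(0),V\hN(0))$ converges in distribution to the law with density proportional to
\[
\exp\Big(-\frac{2\kappa}{3\varsigma^2}\Big(\frac{v^2}{2k}+(1-p)z^++p\,z^-\Big)^2\Big).
\]
\item[\rm (v)] The mean numbers of waiting jobs and of idle servers are of exact order $N^\beta$. The mean waiting time is of exact order $N^{\beta-1}$.
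\end{itemize}
\end{theorem}

The density of the first marginal in (iv) has a corner at $0$, so the limit law of the number of jobs is not Gaussian.

\section{Numerical examples}

We evaluate the formulas for the parameters used in the numerical section of \cite{BTM}, applied here to Model {\sc ii}. There are two background states, with $q_{12}=q_{21}=5$ and arrival rates $20$ and $10$.

\vb

$\rhd$\ Suppose that the busier state has service rate $1$ and the other has rate $2$. Then (A) holds, with $\varrho_a=12.5$ and $\varrho_b=11.25$. The infinite-server approximation calls for more than $12.5N$ servers, yet $12N$ servers already make the mean waiting time vanish. For $c=12$ we find
\[
p=0.4,\qquad k=2.5,\qquad \kappa=2.4,\qquad \sigma^2=30\cdot1_{\{\alpha\ge1\}}+5\cdot1_{\{\alpha\le1\}},\qquad \E A^2=0.1125\,\sigma^2 .
\]

$\rhd$\ With the two service rates interchanged, $\varrho_a=10$ and $\varrho_b=11.25$. Now (A) fails, and of our results only Proposition \ref{stab} applies. It shows that $10N+O(N^\beta)$ servers leave the system unstable for large $N$, however many standard deviations are added.

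\vb

$\rhd$\ Consider finally the M/M/$c$ queue with arrival rate $N\lambda$, in which delayed jobs have rate $\mu_2>\mu_1$. The critical interval is $\lambda/\mu_2<c<\lambda/\mu_1$, and
\[
k=\lambda(\mu_2-\mu_1),\qquad \kappa=\mu_1+(1-p)\mu_2,\qquad \sigma^2=2\lambda .
\]
The number of jobs oscillates with an amplitude of order $N^{1/2}$ and a period of order $N^{-1/4}$.

\section*{Appendix A}

We prove Proposition \ref{stab}. Let $W_0:=N^{-1}(m_bY^++\sum_iX_i/\mu_i)$. On $\{Y\ge1\}$,
\[
\cL W_0=m_b\lambda_J-\frac{c_N}N+\frac{\mu\T X}N\Big(\sum_i\frac{b_i(J)}{\mu_i}-m_b\Big).
\]
The last bracket has $\pi$-mean zero. Adding the correctors (\ref{avg}) of the first and last terms to $W_0$, we obtain a function $W=m_bY^+/N+O(1)$ with $\Gamma_2(W)=O(\ep^2)$ and
\[
\cL W=\varrho_b-c+o(1)\quad\mbox{on }\{Y\ge1\}.
\]
Fix a large $N$. The set $\{Y\le0\}$ is finite, and rates and jumps are bounded, so $\cL e^{\theta W}=e^{\theta W}(\theta\cL W+O(\theta^2))$. Every empty state can be reached from every state, and so can arbitrarily large values of $Y$.

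If $c<\varrho_b$, take $\theta<0$ small. Then $e^{\theta W}$ is bounded, superharmonic on $\{Y\ge1\}$, and tends to $0$ at infinity. Hence the chain is transient.

If $c>\varrho_b$, take $\theta>0$ small. Foster's criterion gives a unique stationary law, with $\E e^{\theta W}<\infty$. Choose $L$, independent of $N$, such that $W>L$ implies $Y\ge1$. Taking expectations in
\[
\cL\big((W-L)^+\big)^2\le2(W-L)^+\cL W+\Gamma_2(W)
\]
gives $\E(W-L)^+=O(\ep^2)$. Since $Y^-\le c_N$, this proves (\ref{tail}).

\section*{Appendix B}

We prove Proposition \ref{freq}. For a vector $\xi$ write $\hat\xi(s):=\sum_i\xi_i/(s+\mu_i)$. The vector $\xi:=(s-G)^{-1}w$ satisfies $(s+\mu_i)\xi_i=w_i+b_iT(s)$ and $\one\T\xi=0$. Hence
\begin{equation}\label{Tform}
T(s)=\lambda_\infty\,\frac{\hat a(s)-\hat b(s)}{\hat b(s)} .
\end{equation}
Call a pair $(f,g)$ of probability vectors a \emph{split} if the support of $f$ lies strictly to the left of that of $g$, and $b=qf+(1-q)g$ for some $q\in[0,1)$.

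As $a_i/b_i$ is non-increasing, $a$ is a convex combination of the conditional laws of $b$ on initial segments and of unit vectors to the left of the support of $b$. Each of these, other than $b$ itself, is the first member $f$ of a split, and then $f-b=(1-q)(f-g)$. So $a-b$ is a non-trivial non-negative combination of differences $f-g$ of splits. In particular $k>0$.

Take $s={\rm i}\theta$ and put $\zeta_i:=1/(\mu_i+{\rm i}\theta)$. For a split we have $\hat b=\hat g+q(\hat f-\hat g)$. By Jensen's inequality,
\[
{\rm Re}\big((\hat f-\hat g)\,\overline{\hat b}\,\big)\ge{\rm Re}\big(\hat f\,\overline{\hat g}\big)-|\hat g|^2\ge\sum_{i,l}f_ig_l\big({\rm Re}(\zeta_i\overline{\zeta_l})-|\zeta_l|^2\big)=\sum_{i<l}f_ig_l\,\frac{\mu_i(\mu_l-\mu_i)}{(\mu_i^2+\theta^2)(\mu_l^2+\theta^2)} .
\]
This is at least $C^{-1}(1+\theta^2)^{-2}$. Since $|\hat b|^2\le C/(1+\theta^2)$, the lower bound on ${\rm Re}\,T({\rm i}\theta)$ follows from (\ref{Tform}).

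The function $T$ is analytic on ${\rm Re}\,s\ge0$ and vanishes at infinity. By the minimum principle ${\rm Re}\,T>0$ there. From $T(0)=\lambda_\infty(m_a/m_b-1)>0$ we get $\varrho_a>\varrho_b$. Finally $T(s)=k/s-k\kappa_0/s^2+O(|s|^{-3})$, so that $k\kappa_0=\lim_{\theta\to\infty}\theta^2\,{\rm Re}\,T({\rm i}\theta)\ge\delta$.

\section*{Appendix C}

We prove (\ref{cell}), using only Sections 2 and 3.

\vb

$\rhd$\ We first bound the time spent in the wide layer. Fix $\theta>0$, and take $h_*\in\mathscr H$ odd and non-decreasing, with $h_*(\theta)=1$. By (\ref{Lzv}) and (\ref{jumps}),
\[
\cL\chi_2=\ell_2\big(-\omega v+O(1/r_2)\big)+O(1),\qquad \cL\big(h_*(v)\chi_2\big)=h_*(v)\cL\chi_2+O(\omega).
\]
Since $|h_*(v)|\le Cvh_*(v)$ and $\omega r_2\to\infty$, we get $\omega^{-1}\cL(h_*(v)\chi_2)=-(1+o(1))\,vh_*(v)\ell_2+O(1)$. Taking expectations,
\begin{equation}\label{wide}
\E\,(1+|v|)\,\iota=O(r_2),\qquad\mbox{where }\ \iota:=r_2\ell_2\,1_{\{|v|\ge\theta\}} .
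\end{equation}

$\rhd$\ Now let $h\in\mathscr H$ vanish on $[-2\theta,2\theta]$. Define $\psi(z,v):=\omega^{-1}h(v)\,\tilde u(z,v)$, where for $v\ne0$
\[
\tilde u(z,v):=\int_0^\infty e^{-t}\,u_1(z+\rho t)\,\dd t,\qquad \rho:=\frac{\sigma_N^2}{2\omega v}.
\]
Integration by parts gives $\rho\,\tilde u_z=\tilde u-u_1$. Hence $\psi$ solves the boundary-layer equation
\begin{equation}\label{layer}
\tfrac12\sigma_N^2\,\psi_{zz}-\omega v\,\psi_z=-v\,h(v)\,\ell_1 .
\end{equation}
For $|v|\ge\theta$ and $N$ large we have $|\rho|\le r_2/2$. Therefore, for each $m\ge1$,
\[
|u_1(z+\rho t)-u_1(z)|+r_1^m\,|u_1^{(m)}(z+\rho t)|\le C\,e^{-|z|/r_2}\,e^{t/2}.
\]
Applying $v\partial_v$ to the integral replaces its weight $e^{-t}$ by $(te^{-t})'$, which has integral zero. A second application acts in the same way. It follows that, for $1\le m\le3$ and $l\in\{0,1\}$,
\[
\partial_z^m\partial_v^l\psi=O(\omega^{-1}r_1^{-m}\iota),\qquad \psi_{vv}=O(\omega^{-1}),\qquad \psi_v=\omega^{-1}\big(h'(v)u_1+O(\iota)\big).
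\]
The first two bounds remain valid when the derivatives are evaluated within one jump of $(z,v)$.

\vb

$\rhd$\ Put $\Psi:=\psi+\frac12\cC_\nu\psi_{zz}$, so that $\Psi=O(1/\omega)$. By Taylor's formula and (\ref{jumps}),
\[
\cL\psi=\psi_z\cL z+\tfrac12\psi_{zz}\Gamma_2(z)+\psi_v\cL v+O(\omega^{3/10}\iota)+o(1).
\]
The largest remainder is the third-order one, of size $\ep\,\omega^{-1}r_1^{-3}\iota=\omega^{3/10}\iota$. Now use (\ref{avg}), (\ref{zex}) and (\ref{Lzv}), together with $|z|\iota\le r_2$ and $|\mu\T x|\le C(|v|/\omega+\ep|z|+\ep^2)$. This gives
\begin{align*}
\psi_z\cL z&=-\omega v\,\psi_z+o(1),\\
\psi_{zz}\Gamma_2(z)+\cL\,\cC_\nu\psi_{zz}&=\sigma_N^2\psi_{zz}+O\big(\omega^{1/5}|v|\iota+\omega^{3/10}\iota\big)+o(1),\\
\psi_v\cL v&=k\,h'(v)u_1^2+O(|x|+\iota)+o(1).
\end{align*}
With (\ref{layer}) we conclude that
\[
\cL\Psi=-v\,h(v)\,\ell_1+k\,h'(v)\,u_1^2+O(|x|)+O\big(\omega^{3/10}(1+|v|)\iota\big)+o(1).
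\]
By (\ref{wide}), the term containing $\iota$ has mean $O(\omega^{-3/5})$. This proves (\ref{cell}).

\end{document}
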